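# A Sharp Cross-Talk Threshold for the Competitive Spectrum Market with Three Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xie, Armbruster and Ye [1] showed that, with two channels and weak interference, tâtonnement finds a competitive equilibrium (CE) of the spectrum market, whatever the noise levels and the rank of the cross-talk. We study how much of this survives with three channels. Let α be the largest sum of the cross-talk coefficients from one user on one channel, so that weak interference means α < 1. If α < 9 − √69 ≈ 0.6934, a normalized continuous-time tâtonnement process always converges to a CE. This constant is sharp. Under any larger bound on α, markets with reciprocal cross-talk and unequal noise locally approximate every continuous excess revenue field on the price plane, up to a positive factor. In one such market, the normalized process and all continuous-time sign-preserving processes fail from an open set of initial prices. Under the same bound, computing an exact CE is PPAD-complete. In contrast, for α < 0.6895 an exact CE can be computed in polynomial time.**

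***Index Terms*—Dynamic spectrum management (DSM), competitive equilibrium, tâtonnement, Sonnenschein–Mantel–Debreu theorem, PPAD**

## I. Introduction

In dynamic spectrum management (DSM), users who interfere with each other divide their transmission power among shared channels. Left alone, they play a water-filling game [3]. The competitive market model of [2] adds a manager who charges for power on each channel. The manager seeks a competitive equilibrium (CE), at which the power bought on every channel equals its spectral mask.

[1] studied whether tâtonnement, which raises the prices of overdemanded channels and lowers the others, finds a CE. It derived weak gross substitutability (WGS), a classical condition for convergence [4], in two cases. The first requires weak interference, low-rank cross-talk and equal noise. The second [1, Theorem 5] requires only weak interference, but allows only two channels. Relaxing the assumptions on the cross-talk was left for future work. We ask how far the second result extends when a third channel is added.

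For general exchange economies, [5] gave an unstable example with three goods, and [6]–[8] showed that excess demand is essentially arbitrary. Those constructions choose the preferences freely, whereas here every utility is a Shannon rate. On the positive side, [9] used Dulac's criterion to prove stability of price dynamics in the plane, and we use the same tool. For markets with externalities, [10], [11] give algorithms under convexity or monotonicity conditions, and [12] proves PPAD-hardness with a constant number of goods. In [12] the prices are essentially known, and the difficulty lies in the game among the traders. In our markets that game is solved by a contraction, and the difficulty lies in finding three prices.

This paper makes three contributions, all for three channels. First, we prove that a normalized tâtonnement converges whenever the cross-talk level is below $9-\sqrt{69}$, although WGS can fail at every positive level. Second, we show that above this level the excess revenue is locally arbitrary, up to scale and a small error, even with reciprocal cross-talk. This yields one market that defeats the normalized process and every continuous-time sign-preserving process. Third, we show that computing an exact CE is PPAD-complete above the same level, and takes polynomial time below a level that is less than 0.004 smaller.

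Section II sets up the model. Sections III and IV state the results below and above the threshold. Section V gives examples and Section VI concludes. The appendix contains the proofs.

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, $e_j$ for a unit vector, and $\circ$ for the entrywise product. We put $H:=\{z\in\mathbb R^3:\mathbf 1^\top z=0\}$ and $\operatorname{sp}(z):=\max_j z_j-\min_j z_j$. The matrix $P_S$ projects orthogonally onto the vectors of $H$ supported on $S$. Finally, $x^+:=\max\{x,0\}$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

## II. Problem Formulation

There are $n$ users and three channels. Channel $j$ has mask $c_j>0$ and price $p_j>0$. User $i$ has budget $w_i>0$, and $W:=\sum_i w_i$. She chooses powers $x_i\ge0$ with $p^\top x_i\le w_i$ to maximize

$$\sum_{j=1}^3\log\Big(1+\frac{x_{ij}}{\sigma_{ij}+\sum_{k}a^j_{ik}x_{kj}}\Big).\tag{1}$$

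The $\sigma_{ij}>0$ are noise levels and the $a^j_{ik}\ge0$ are cross-talk coefficients, with $a^j_{ii}=0$. The *level* of the market is $\alpha:=\max_{j,k}\sum_i a^j_{ik}$. The market is *reciprocal* if $a^j_{ik}=a^j_{ki}$ for all $i,j,k$.

Following [1], we work with the spending $r_{ij}:=p_jx_{ij}$. Put $(Br)_{ij}:=\sum_k a^j_{ik}r_{kj}$. All users act optimally exactly when there are water levels $\nu_i$ with

$$r_{ij}=\big(\nu_i-\sigma_{ij}p_j-(Br)_{ij}\big)^+,\qquad \sum_j r_{ij}=w_i.\tag{2}$$

Equivalently, $r_i=\Pi_i(-\sigma_i\circ p-(Br)_i)$, where $\Pi_i$ is the Euclidean projection onto $\{r_i\ge0:\mathbf 1^\top r_i=w_i\}$.

The map $\Pi_i$ is piecewise affine with linear parts $P_S$, and $\|P_S\|_1\le4/3$. Hence (2) is a fixed point equation with $\ell_1$ Lipschitz constant at most $4\alpha/3$. The markets in Section III and those we construct have $\alpha\le0.7$. For them this constant is at most $14/15$, so (2) has a unique solution $r(p)$, which is Lipschitz in $p$.

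The *excess revenue* is $y(p):=\sum_i r_i(p)-c\circ p$, and a CE is a zero of $y$. Every CE lies in $\Sigma:=\{p>0:c^\top p=W\}$, and $y(p)\in H$ on $\Sigma$.

A *pattern* assigns a nonempty set $S_i$ of channels to each user. Its *cell* is the set of prices at which the bracket in (2) is nonnegative for $j\in S_i$ and nonpositive otherwise. With $P:=\bigoplus_i P_{S_i}$, on the cell we have

$$[(I+PB)r]_i=\frac{w_i}{|S_i|}\mathbf 1_{S_i}-P_{S_i}(\sigma_i\circ p).\tag{3}$$

Thus finitely many polyhedral cells cover all prices, and $r$, $\nu$ and $y$ are affine on each. For rational data, all coefficients have polynomial bit length.

If $y_j\le0$, then (2) gives $w_1/3\le\nu_1\le r_{1j}+(Br)_{1j}+\sigma_{1j}p_j\le(c_j+\sigma_{1j})p_j$. So there is $p_{\min}>0$ such that

$$p_j<p_{\min}\ \Longrightarrow\ y_j(p)>0.\tag{4}$$

## III. Tâtonnement below the Threshold

Define

$$\theta:=9-\sqrt{69}=0.69337\ldots,\qquad \theta':=\frac{33-3\sqrt{41}}{20}=0.68953\ldots$$

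Let the manager raise each log-price at a rate equal to its excess revenue, while rescaling all prices to keep $c^\top p=W$. This is the *normalized tâtonnement*

$$\dot p_j=p_j\,(y_j-q^\top y),\qquad q_j:=c_jp_j/W.\tag{5}$$

It needs no knowledge of the noise or the cross-talk.

*Theorem 1:* In every three-channel market with $\alpha<\theta$, every trajectory of (5) that starts in $\Sigma$ converges to a CE.

Reciprocity, low rank and equal noise are not assumed. The proof follows one unit of money through the users' reactions. For a fixed pattern, let $E$ sum over users and define the *pass-through vectors*

$$v_{ij}:=E(I+PB)^{-1}e_{ij}\in\mathbb R^3.\tag{6}$$

Thus $v_{ij}$ is the final change in total spending when one unit is added to user $i$'s spending on channel $j$. Below $\theta$, the largest entry of $v_{ij}$ is always the $j$th. This makes the flow (5) shrink a suitably weighted area. A related estimate gives an algorithm.

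*Theorem 2:* For three-channel markets with rational data and $\alpha<\theta'$, an exact CE can be computed in polynomial time.

## IV. Arbitrary Excess Revenue above the Threshold

Let $Z:=\{z\in H:\operatorname{sp}(z)\le2\}$. Given $\rho>0$, write prices as $p=\bar p\mathbf 1+\rho z$ with $z\in H$. A *linear circuit* is built from rational constants, addition, maximum and multiplication by rational constants.

*Theorem 3:* Fix $\alpha_0>\theta$. There is $\rho\in(0,1/4]$ with the following property. Let $f:Z\to H$ be continuous with $\|f\|_\infty\le1$, and let $\delta>0$. Then there are $\lambda\in(0,\delta]$ and a reciprocal three-channel market of level at most $\alpha_0$, with $c=\mathbf 1$ and $W=3$, such that:

1) Whenever $p\in[1/4,3]^3$ and $\operatorname{sp}(z)\le1$,
$$\|y(p)-(1-\bar p)\mathbf 1-\lambda f(z)\|_\infty\le\delta\lambda.\tag{7}$$
2) Suppose $f_j(z)<-\delta$ whenever $\operatorname{sp}(z)\ge1$ and $z_j=\max_l z_l$. Then every CE has $\operatorname{sp}(z)<1$ and $\|f(z)\|_\infty\le\delta$.
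3) If $f$ is given by a linear circuit and $\delta$ is rational, the market has rational data and can be constructed in polynomial time.

The construction has three main parts. A fixed group of users spends *more* on a channel when its price rises, and is tuned to cancel the ordinary response of the market. A second group computes $f$. Its internal users come in pairs whose changes in spending cancel. A third group excludes distant equilibria.

Each part has a precedent. Non-monotone demand is a source of hardness in [15]. Geometrically decreasing weights make an optimization problem evaluate a circuit in [13], [16]. Price-regulating traders appear in [17].

Theorem 3 shows that the constant in Theorem 1 is the best possible, and that no continuous-time sign-preserving rule can go beyond it.

*Theorem 4:* For every $\alpha_0>\theta$ there are a reciprocal three-channel market of level at most $\alpha_0$, an open set $O$ of prices that meets $\Sigma$, and $\lambda>0$, such that $\|y(p(t))\|_\infty\ge\lambda/2$ for all $t\ge0$ along

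1) every locally absolutely continuous path from $O$ with $\dot p_j\,y_j(p)\ge0$ for all $j$ and almost all $t$, and
2) every trajectory of (5) from $O\cap\Sigma$.

Part 1 includes all the continuous processes in [1, Theorem 3]. It also allows the speeds to depend on time and on the whole history. A centralized manager faces an obstacle as well.

*Theorem 5:* For every fixed $\alpha_0>\theta$, computing an exact CE of a reciprocal three-channel market with rational data and level at most $\alpha_0$ is PPAD-complete.

The users in these markets have very different noise levels. Some difference is needed, because weak reciprocal cross-talk with equal noise gives a polynomial-time problem [1, Theorem 1].

## V. Numerical Examples

The first example shows that Theorem 1 cannot be obtained from WGS. Take two users with unit budgets and noise vectors $(\sigma,\sigma,\sigma+2)$ and $(1,3,1)$. The only cross-talk is $a^1_{12}=a^1_{21}=a\le0.7$. Near $p=\mathbf 1$ the pattern is $S_1=\{1,2\}$, $S_2=\{1,3\}$, and (3) gives $\partial y_3/\partial p_1=(2-a\sigma)/(4-a^2)$. For every $a>0$ this is negative once $\sigma>2/a$.

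The second example shows where $\theta$ comes from. Lemma 8 builds trees of users with depth $t$ and level $\beta$, whose pass-through values satisfy

$$X_{t+1}=1+\tfrac\beta2(V_t-Y_t),\quad V_{t+1}=\tfrac\beta2(X_t+V_t),\quad Y_{t+1}=1-\beta\big(X_t+\tfrac13V_t\big),\tag{8}$$

with $X_0=Y_0=1$ and $V_0=0$. If $Y_t<0$, money added to channel 1 ends up raising the spending on channel 2 more than that on channel 1. For $\beta=0.7$, the values $Y_4$, $Y_8$ and $Y_{12}$ are about $0.216$, $0.040$ and $-0.007$. The limit of $Y_t$ changes sign at $\beta=\theta$.

## VI. Conclusions

With three channels, $9-\sqrt{69}$ separates guaranteed convergence of the normalized tâtonnement from locally arbitrary excess revenue. In particular, the two-channel theorem of [1] does not extend to three channels, even for reciprocal cross-talk of level $0.7$. Our counterexamples have many users, and Theorem 5 relies on exponentially fine precision. We leave open the complexity for levels between $\theta'$ and $\theta$, and the behavior of other price rules below $\theta$.

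## Appendix

*Proof of Theorem 1:* Parametrize $\Sigma$ by $\zeta\in H$ through $p_j=We^{\zeta_j}/D$, where $D:=\sum_l c_le^{\zeta_l}$. Then (5) becomes $\dot\zeta=y$, a locally Lipschitz system on the plane $H$. Since $D\ge\min_l c_l$ on $H$, (4) shows that $\dot\zeta_j>0$ when $\zeta_j$ is below a fixed constant. The coordinates sum to zero, so every forward trajectory is bounded.

The same parametrization defines $y$ for all $\zeta\in\mathbb R^3$, with values in $H$. Its divergence on $H$ is therefore $\sum_l\partial y_l/\partial\zeta_l$. Varying $\zeta_l$ corresponds to $d=e_l-q_l\mathbf 1$ in Lemma 6. The first term of (13) contributes $\sum_l(1-q_l)y_l=-q^\top y$, which cancels against $y^\top\nabla\log D=q^\top y$. With $\Delta_{ijl}:=[v_{ij}]_j-[v_{ij}]_l$, the other terms give, on each cell,

$$\frac{\operatorname{div}(Dy)}{D}=-\sum_i\sum_{j\in S_i}\frac1{|S_i|}\Big[\sum_{l\in S_i}(\nu_i-r_{il})\Delta_{ijl}+w_i\sum_{l=1}^3q_l\Delta_{ijl}\Big]<0.\tag{9}$$

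The inequality holds because $\nu_i>r_{il}$ for $l\in S_i$, and $\Delta_{ijl}>0$ for $l\ne j$ by Lemma 7.

Suppose a trajectory has a limit point $\zeta^*$ at which $y\ne0$. Take a short transversal segment through $\zeta^*$ and a flow box around it. By the monotonicity of returns to a transversal in the plane, the successive crossings $\zeta^k$ converge to $\zeta^*$. The arc from $\zeta^k$ to $\zeta^{k+1}$, closed along the transversal, is a Jordan curve. This includes the periodic case $\zeta^k=\zeta^{k+1}$.

The curve cuts the box into two pieces, one of which lies inside it. For large $k$, each piece contains an open set independent of $k$. By (9), the integral of $\operatorname{div}(Dy)$ over the inside is then at most a negative constant. By the divergence theorem, it equals the flux through the closing segment, which tends to zero. This contradiction shows that every limit point is a CE.

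It remains to show that there is only one limit point. Since $y$ is piecewise affine on $\Sigma$, (9) implies that its zeros form finitely many points and segments. The limit set is connected, so if it is not a point it is infinite. It then contains a point $p^*$ near which the zeros form a line and $y$ is affine on each side, because only finitely many zeros lack this property.

Let $\chi$ be the distance to that line. On each side, (5) has the form $\dot p=\chi\,g(p)$ with $g$ smooth, and its divergence at $p^*$ is $g(p^*)^\top\nabla\chi$. The divergence at a zero does not depend on the coordinates, so this is negative by (9). Hence $\dot\chi\le-\varepsilon\|\dot p\|$ near $p^*$ for some $\varepsilon>0$. A trajectory that comes close enough to $p^*$ therefore stays near it and has finite remaining length. So it converges. ∎

*Proof of Theorem 2:* At rational prices, $r(p)$ has polynomial bit length by (3). We compute it exactly by iterating the contraction (2) and rounding with continued fractions.

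Parametrize $\Sigma$ by $q=(\tau,(1-\tau)t,(1-\tau)(1-t))$ with $\tau,t\in(0,1)$. Fix $t$ and increase $\tau$. In Lemma 6 this gives $d_1>0>d_2=d_3$, so $s_{i1}<0$ and $s_{i2},s_{i3}>0$ whenever they are defined.

Take $\phi$ from part 2 of Lemma 7. At a zero of $y_1$ we have $y_2+y_3=0$, so $\phi^\top(d\circ y)=0$. Then (13) gives $(\phi_1-\phi_2)\dot y_1=\phi^\top\dot y>0$. Thus both one-sided derivatives of $y_1$ are negative at every zero. By (4), $y_1$ is positive for $\tau$ near 0 and negative for $\tau$ near 1. It therefore has a unique zero $\tau(t)$, which is continuous in $t$.

For rational $t$, this zero is the only point of a rational polyhedron of polynomial description length. So bisection and rounding find it exactly.

By (4), the value of $y_2$ at $(\tau(t),t)$ is positive for $t$ near 0 and negative for $t$ near 1. Its zeros correspond to the equilibria. The equilibria in one cell form a rational polytope, which is compact by (4). Hence the zeros form finitely many closed intervals, possibly points, whose endpoints have polynomial bit length.

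Now bisect on $t$. We either meet a zero or obtain an exponentially short interval that contains one of these endpoints. Continued fractions then recover that endpoint. ∎

*Proof of Theorem 3:* We may assume $\alpha_0\le0.7$. We first work with an idealized object. A *network* is a set of users with budgets, cross-talk, *gains* $g_i\ge0$ and *biases* $b_i\in\mathbb R^3$. Its response to $z\in H$ is the solution of

$$r_i=\Pi_i\big(-g_iz-b_i-(Br)_i\big).\tag{10}$$

Adding a multiple of $\mathbf 1$ to the argument of $\Pi_i$ has no effect.

*Guards.* Let $G$ be one plus the total budget of the network in Lemma 8. For each channel $j$, introduce a guard with budget $G$, gain $2G$, bias $3G(\mathbf 1-e_j)$ and no cross-talk. Water-filling shows the following.

- If $\operatorname{sp}(z)\le1$, each guard spends everything on her own channel.
- If $z_j=\max_l z_l$, the other two guards spend nothing on channel $j$.
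- If in addition $\operatorname{sp}(z)\ge2$, guard $j$ spends nothing there either.

Take the disjoint union of the guards and the networks of Lemmas 8 and 9, the latter with accuracy $\delta/2$. Its total budget $W_0$ is at most $4G$. Shift its biases to make them nonnegative. Their sum is then at most a constant $b^*$ that depends only on $\alpha_0$.

Choose an integer $C\ge48G$ so large that adding $2b^*/C$ to the level of the union leaves it at most $\alpha_0$. Put $\rho:=\min\{1/4,\kappa_0/(2C)\}$. These choices can be made independently of $f$ and $\delta$. We may therefore assume that $\delta$ is rational and $\delta\le\min\{1,C\rho\}$. In Lemma 8, set $\kappa:=C\rho+\kappa'\le\kappa_0$.

For $\operatorname{sp}(z)\le1$, the total spending of the union is within $\delta\lambda'/2$ of

$$R+C\rho z+\lambda'f(z),\qquad R:=R'+R''+G\mathbf 1.$$

Here $R_j\ge G$ and $\mathbf 1^\top R=W_0$.

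*Anchors.* We now replace the biases by interference. For each $j$, add an anchor with budget $M_j:=C-R_j\ge C/2$. She has noise $1$ on channel $j$ and $9C$ elsewhere. Link her reciprocally to each user $i$ of the union, on channel $j$ only, with coefficient $b_{ij}/M_j$. The level remains at most $\alpha_0$.

Give user $i$ of the union the noise $g_i/\rho+\sigma_0$ on every channel, where $\sigma_0:=\delta\lambda'/(360n)$ and $n$ counts all users. Set $c=C\mathbf 1$. The total budget is $3C$.

Let $p\in[1/4,3]^3$. The water level of anchor $j$ is at most $M_j+3+W_0<9C/4$, so she spends only on channel $j$. Her contribution to $(Br)_{ij}$ is thus exactly $b_{ij}$. If $\sigma_0$ were zero, (2) would reduce to (10) for the other users. The term $\sigma_0$ changes the fixed point map by at most $12n\sigma_0$ in $\ell_1$. It therefore changes the solution by at most $180n\sigma_0=\delta\lambda'/2$.

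Since $c\circ p=C\bar p\mathbf 1+C\rho z$, the terms $C\rho z$ cancel. For $\operatorname{sp}(z)\le1$ we obtain

$$\|y-C(1-\bar p)\mathbf 1-\lambda'f(z)\|_\infty\le\delta\lambda'.$$

*Location of the equilibria.* At a CE we have $\bar p=1$. Let $l$ be a cheapest channel. For anchor $l$, the quantity subtracted from the water level in (2) is at most $p_l+W_0$ on channel $l$, and at least $p_l$ elsewhere. So she spends at least $(M_l-2W_0)/3\ge C/4$ on channel $l$. Market clearing gives $p_l\ge1/4$, and hence $p\in[1/4,3]^3$.

Let $j$ be a most expensive channel. If $\operatorname{sp}(z)\ge2$, then $z_j\ge2/3$, and in (10) the union spends at most $G$ on channel $j$. Since $M_j+G\le C$, we get $y_j\le\delta\lambda'/2-2C\rho/3<0$.

If $1\le\operatorname{sp}(z)\le2$, then in (10) the guards spend at most $G$ on channel $j$, and Lemmas 8 and 9 still apply. Under the hypothesis of part 2, this gives $y_j\le\lambda'(f_j(z)+\delta)<0$. So every CE has $\operatorname{sp}(z)<1$, and the last display gives $\|f(z)\|_\infty\le\delta$.

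Finally, divide all budgets, masks and noise levels by $C$. This divides $y$ by $C$ and proves parts 1 and 2 with $\lambda:=\lambda'/C$. Part 3 follows from Lemma 9, since the network of Lemma 8 has constant size. ∎

*Proof of Theorem 4:* In this proof all norms are maximum norms, and $\hat z:=z/\|z\|$. Let $f=\hat z$ on the *inner ring* $0.1\le\|z\|\le0.2$, and $f=-\hat z$ on the *outer ring* $0.4\le\|z\|\le0.5$. Between the rings, rotate $z$ in $H$ by an angle that grows from $0$ to $\pi$, and normalize. Extend $f$ by $10z$ inside and by $-\hat z$ outside.

Apply Theorem 3 with $\delta=\rho/2000$, and put $\mu:=(\bar p-1)/\lambda$. On $\Omega:=\{0.1\le\|z\|\le0.5,\ |\mu|\le2\}$ we have

$$\|y/\lambda-f(z)+\mu\mathbf 1\|\le\delta.$$

There $\|f\|=1$, so $\operatorname{sp}(f)\ge3/2$ and $\|y\|\ge\lambda/2$. It suffices to show that paths from $O:=\{0.2<\|z\|<0.4,\ |\mu|<3/2\}$ stay in $\Omega$. We use only the following property, valid in $\Omega$ at almost all times:

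$$|y_j|\ge\lambda/4\ \Longrightarrow\ \dot p_jy_j\ge0.\tag{11}$$

The process (5) has this property too, because for it $\mu=0$ and $|q^\top y|=\rho|z^\top y|/3<\lambda/4$.

If $\mu\ge3/2$, then all $y_j\le-\lambda/4$, so $\mu$ cannot increase. The case $\mu\le-3/2$ is symmetric. Hence $|\mu|\le3/2$ while the path is in $\Omega$.

For a channel $j$ and a sign $s=\pm1$, define

$$A_{js}:=s(p_j-1)=s\rho z_j+s\lambda\mu,\qquad A'_{js}:=-s\sum_{l\ne j}(p_l-1)=s\rho z_j-2s\lambda\mu,$$

$$N_{\rm out}:=\max_{j,s}\max\{A_{js},A'_{js}-\tfrac32\lambda\},\qquad N_{\rm in}:=\max_{j,s}\min\{A_{js},A'_{js}+\tfrac32\lambda\}.$$

Every piece is within $6\lambda$ of $s\rho z_j$, so both functions are within $6\lambda$ of $\rho\|z\|$. A maximizing pair $(j,s)$ therefore has $s\hat z_j\ge1-120\lambda/\rho\ge0.94$. Since $\hat z\in H$, it also has $s\hat z_l\le0.06$ for $l\ne j$.

The next table lists what follows when a piece attains the value of the function. In it, $l$ is either channel other than $j$.

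| Function and region | Piece | Range of $s\mu$ | Consequence |
|---|---|---|---|
| $N_{\rm out}$, outer ring | $A_{js}$ | $\ge-1/2$ | $sy_j/\lambda\le-0.44+\delta$ |
| $N_{\rm out}$, outer ring | $A'_{js}-\frac32\lambda$ | $\le-1/2$ | $sy_l/\lambda\ge0.44-\delta$ |
| $N_{\rm in}$, inner ring | $A_{js}$ | $\le1/2$ | $sy_j/\lambda\ge0.44-\delta$ |
| $N_{\rm in}$, inner ring | $A'_{js}+\frac32\lambda$ | $\ge1/2$ | $sy_l/\lambda\le-0.44+\delta$ |

At almost all times, each function has the same derivative as a piece that attains it. By (11), $N_{\rm out}$ is nonincreasing in the outer ring and $N_{\rm in}$ is nondecreasing in the inner ring. Crossing a ring changes $\rho\|z\|$ by $0.1\rho>12\lambda$. So the path can cross neither the outer ring outward nor the inner ring inward. ∎

*Proof of Theorem 5:* Finding an exact fixed point of a self-map of a box, given by a linear circuit, is in PPAD [14]. It is PPAD-hard already for maps $F:[0,1]^2\to[0,1]^2$ [13, Theorem 14].

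For membership, substitute $p_j=\sum_i r_{ij}/c_j$ in (2). The water level is the minimum over nonempty $S$ of $\big(w_i+\sum_{j\in S}(\sigma_{ij}p_j+(Br)_{ij})\big)/|S|$. So we obtain a linear circuit that maps $\prod_i[0,w_i]^3$ to itself. At a fixed point, $p_j=0$ would force both $r_{ij}=0$ and $r_{ij}=\nu_i>0$. Hence every fixed point gives a CE.

For hardness, let $x(z)$ be the projection of $(4z_1,4z_2)$ onto $[0,1]^2$. Put

$$\iota(x):=\tfrac14(x_1,x_2,-x_1-x_2),\qquad f(z):=\tfrac12\big(\iota(F(x(z)))-z\big).$$

On $Z$ we have $\|f\|_\infty\le\frac12(\frac12+\frac43)<1$. If $\operatorname{sp}(z)\ge1$ and $z_j$ is largest, then $z_j\ge1/3$, so $f_j(z)\le-1/24$. Apply Theorem 3 with $\delta<1/24$. Every CE has $\|f(z)\|_\infty\le\delta$, so $x=x(z)$ satisfies $\|F(x)-x\|_\infty\le8\delta$.

Fix the branch that each maximum gate takes at $x$. This defines a polytope on which $F$ is affine. Minimizing $\|F(x')-x'\|_\infty$ over it is a linear program, whose value has bit length polynomial in the size of $F$. For a suitable $\delta=2^{-\mathrm{poly}}$ that value must be zero, and the program returns an exact fixed point. ∎

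It remains to prove the four lemmas used above.

*Lemma 6:* Let $\alpha\le0.7$ and fix a pattern. The pass-through vectors satisfy

$$v_{ij}=e_j+\sum_{k:\,j\in S_k}\frac{a^j_{ki}}{|S_k|}\sum_{l\in S_k\setminus\{j\}}(v_{kl}-v_{kj}).\tag{12}$$

For any $\phi\in\mathbb R^3$, the induced equation for the numbers $\phi^\top v_{ij}$ is a contraction in the maximum norm, with factor $4\alpha/3$. At a point of the cell, the derivative of its affine formula for $y$ in the direction $\dot p=d\circ p$ is

$$\dot y=d\circ y+\sum_i\sum_{j\in S_i}s_{ij}v_{ij},\qquad s_{ij}:=\frac1{|S_i|}\Big[\sum_{l\in S_i}(\nu_i-r_{il})(d_l-d_j)-w_id_j\Big].\tag{13}$$

*Proof:* Apply $(I+PB)^{-1}=I-(I+PB)^{-1}PB$ to $e_{ij}$, and use $Be_{ij}=\sum_k a^j_{ki}e_{kj}$. This gives (12). The contraction factor follows from $2(|S_k|-1)/|S_k|\le4/3$.

Put $\xi_{ij}:=\dot r_{ij}-d_jr_{ij}$, so that $\dot y-d\circ y=E\xi$. The vector $\xi_i$ is supported on $S_i$ and has sum $-d^\top r_i$. For $j\in S_i$, differentiate $r_{ij}+(Br)_{ij}+\sigma_{ij}p_j=\nu_i$ and subtract $d_j$ times this equation. The result is $\xi_{ij}+(B\xi)_{ij}=\dot\nu_i-\nu_id_j$. Applying $P_{S_i}$ and restoring the mean of $\xi_i$ gives

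$$[(I+PB)\xi]_i=-\nu_iP_{S_i}d-\frac{d^\top r_i}{|S_i|}\mathbf 1_{S_i}.$$

The entries of the right side on $S_i$ are the $s_{ij}$. ∎

*Lemma 7:* For every pattern and every user $i$, the following hold.

1) If $\alpha<\theta$, then $[v_{ij}]_j>[v_{ij}]_l$ for all $l\ne j$.
2) If $\alpha<\theta'$, then $\phi^\top v_{i1}<0$ and $\phi^\top v_{i2},\phi^\top v_{i3}>0$, for a fixed vector $\phi$ with $\phi_1<\phi_2=\phi_3$.

*Proof:* Given intervals $[L_j,U_j]$, define the nonnegative numbers

$$m_j^+:=\max_{S\ni j}\frac1{|S|}\sum_{l\in S\setminus\{j\}}(U_l-L_j),\qquad m_j^-:=\max_{S\ni j}\frac1{|S|}\sum_{l\in S\setminus\{j\}}(U_j-L_l).$$

The contraction of Lemma 6 sends values in these intervals to values in $[\phi_j-\alpha m_j^-,\phi_j+\alpha m_j^+]$. If each new interval lies in the old one, the fixed point $\phi^\top v_{ij}$ lies in the new interval.

Put $u:=\theta/(2-\theta)<1$ and $\tau:=2\theta'/3<1/2$. We use the following data.

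| Part | $j$ | $\phi_j$ | $[L_j,U_j]$ | $m_j^-$ | $m_j^+$ |
|---|---|---|---|---|---|
| 1 | 1 | $\theta(1+u/3)$ | $[0,1]$ | $1+u/3$ | $u/2$ |
| 1 | 2 | $-\theta(1+u/3)$ | $[-1,0]$ | $u/2$ | $1+u/3$ |
| 1 | 3 | $0$ | $[-u,u]$ | $(1+u)/2$ | $(1+u)/2$ |
| 2 | 1 | $-\tau$ | $[-\tau,0]$ | $0$ | $2/3$ |
| 2 | 2, 3 | $\theta'(2-\tau)/3$ | $[0,1-\tau]$ | $(2-\tau)/3$ | $(1-\tau)/2$ |

The equation $\theta^2-18\theta+12=0$ gives $\theta(1+5u/6)=1$, and the definition of $u$ gives $\theta(1+u)/2=u$. The equation $10\theta'^2-33\theta'+18=0$ gives $\theta'(7-5\tau)/6=1-\tau$. Hence the new intervals equal the old ones at $\alpha=\theta$ in part 1, and at $\alpha=\theta'$ in part 2.

For smaller $\alpha$ the intervals shrink, and every endpoint at zero moves strictly inward. This proves part 2, and part 1 for $(j,l)=(1,2)$. Relabeling the channels gives the other cases. ∎

In the last two lemmas, a *base vector* of a network is a constant nonnegative vector whose entries sum to the total budget.

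*Lemma 8:* Let $\theta<\alpha_0\le0.7$. There are a rational $\kappa_0>0$ and a reciprocal network of level less than $\alpha_0$ with the following properties. Its gains are fixed rational multiples of a parameter $\kappa$, and its other data are fixed rationals. For $0\le\kappa\le\kappa_0$ and $z\in Z$, its total spending is $R'+\kappa z$, where $R'$ is a base vector.

*Proof:* Take a rational $\beta\in(\theta,\alpha_0)$ and let $\phi:=e_1-e_2$. We first choose a pattern and one-way cross-talk on a tree. Each user has at most one child on each channel, and interferes with that child on that channel with coefficient $\beta$.

By (12), $\phi^\top v_{ij}$ depends only on the tree that hangs from user $i$ on channel $j$. Call it the value of that tree. A prime will denote the exchange of channels 1 and 2, which negates the value.

We define trees $\mathcal X_t,\mathcal Y_t$ that hang on channel 1, and $\mathcal V_t$ that hangs on channel 3. They are empty for $t=0$.

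- The top user of $\mathcal X_{t+1}$ has $S=\{1,3\}$ and carries $\mathcal Y_t$ and $\mathcal V_t$.
- The top user of $\mathcal V_{t+1}$ has $S=\{1,3\}$ and carries $\mathcal X_t$ and $\mathcal V_t'$.
- The top user of $\mathcal Y_{t+1}$ has $S=\{1,2,3\}$ and carries $\mathcal X_t$, $\mathcal X_t'$ and $\mathcal V_t'$.

By (12), their values satisfy (8). That recursion is a contraction, and solving for its fixed point gives

$$\lim_{t\to\infty}Y_t=\frac{\beta^2-18\beta+12}{12-6\beta-9\beta^2+2\beta^3}<0.$$

Fix $t$ with $Y_t<0$. Let a root user $0$ with $S_0=\{1,2\}$ carry $\mathcal Y_t$ and $\mathcal Y_t'$. Then $\phi^\top(v_{01}-v_{02})=2Y_t<0$.

To obtain reciprocity, work from the leaves upward and replace each hanging tree by $N$ copies, each linked with coefficient $\beta/N$. The values do not change. Then add the reverse of every link. The level is now at most $\beta+\beta/N$. Each equation (12) gains at most one term, of size $O(1/N)$, so by contraction the values change by $O(1/N)$. For large $N$, the level is below $\alpha_0$ and we still have $\phi^\top(v_{01}-v_{02})<0$.

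To realize the pattern, put $w_i:=|S_i|$, $r_i^0:=\mathbf 1_{S_i}$ and $b_i:=2(\mathbf 1-\mathbf 1_{S_i})-(Br^0)_i$. Give the root gain $g$, and all other users gain $0$. At $z=0$, the vector $r^0$ solves (10), and every water-filling bracket equals $1$ or $-1$. The pattern therefore persists for all $z\in Z$ when $g$ is small. The total spending is then $Er^0+gJz$, where

$$J:=-\tfrac12(v_{01}-v_{02})\phi^\top,\qquad \operatorname{tr}J>0,\qquad J\mathbf 1=0.$$

Take six disjoint copies, one for each permutation of the channels. The sum of their matrices commutes with all permutations, annihilates $\mathbf 1$, and has trace $6\operatorname{tr}J$. It thus acts on $H$ as multiplication by $3\operatorname{tr}J$. Set $g:=\kappa/(3\operatorname{tr}J)$. ∎

*Lemma 9:* Let $f$ be as in Theorem 3 and let $\delta\in(0,1]$ be rational. There are rationals $\kappa',\lambda'\in(0,\delta]$ and a reciprocal network with rational data, level at most $1/2$, total budget at most $1$ and $\sum_i\|b_i\|_1\le1$, with the following property. On $Z$, its total spending is within $\delta\lambda'$ in the maximum norm of $R''-\kappa'z+\lambda'f(z)$, where $R''$ is a base vector. If $f$ is a linear circuit, the construction takes polynomial time.

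*Proof:* Put $u_j:=(z_j-z_3)/2\in[-1,1]$ for $j=1,2$. There is a program with rational coefficients,

$$u_t=\operatorname{clip}\Big(\gamma_{t0}+\sum_{1\le s<t}\gamma_{ts}u_s\Big),\qquad 3\le t\le L,\tag{14}$$

such that $|u_{L-2+j}-f_j|\le\delta/4$ on $Z$ for $j=1,2$. Indeed, by [18], linear combinations of a continuous sigmoid of affine forms are uniformly dense in the continuous functions on a compact set.

For a linear circuit there is an exact program of polynomial size. Scale all gate values into $[-1/2,1/2]$ by a factor $2^{-\mathrm{poly}}$, use $\max\{x,x'\}=x'+1+\operatorname{clip}(x-x'-1)$, and undo the scaling in the last two steps.

Put $\Gamma:=2+\sum|\gamma_{ts}|$ and $\eta:=\varepsilon_0\delta(2\Gamma)^{-L}$, where $\varepsilon_0$ is a small absolute rational constant.

A *switch* is a user with budget $2\omega$ and gain $g$ who uses only channel 3 and a *side* channel $j\in\{1,2\}$. Her bias is $0$ on channel $j$. A bias of $2\omega+2g$ keeps her off the remaining channel for all $z\in Z$. All links below are reciprocal and lie on channel 3. Write her spending as $\omega+\xi$ on channel 3 and $\omega-\xi$ on channel $j$. If she is linked to switches $k$ with coefficients $a_k$, then (10) becomes

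$$\xi=\omega\operatorname{clip}\Big(\frac{gu_j+h-\frac12\sum_ka_k\xi_k}{\omega}\Big).\tag{15}$$

Any *offset* $h$ is obtained by taking the bias $-2h-\sum_ka_k\omega_k$ on channel 3. The network consists of the following users. Gains and offsets are zero unless stated.

- *Drivers.* For $j=1,2$, driver $j$ is a switch with side $j$ and $\omega=g=16\eta$. A third driver has the same budget and gain, is confined to channels 1 and 2 in the same way, and has no links.
- *Input pairs.* For $t=1,2$, switches $t^+$ and $t^-$ have side $t$ and $\omega=\eta^t$. Both are linked to driver $t$ with coefficient $\eta^{t-1}/8$. Switch $t^+$ has gain $2\eta^t$.
- *Gate pairs.* For $3\le t\le L$, switches $t^\pm$ have side 1, $\omega=\eta^t$ and offsets $\pm\eta^t\gamma_{t0}$. For $1\le s<t$, link $t^\pm$ to $s^\mp$ if $\gamma_{ts}>0$, and to $s^\pm$ if $\gamma_{ts}<0$. The coefficient is $2|\gamma_{ts}|\eta^{t-s}$.
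- *Outputs.* For $j=1,2$, output $j$ is a switch with side $j$ and $\omega=\lambda':=\eta^{L+1}$. She is linked to $t^+$, where $t=L-2+j$, with coefficient $2\eta^{L+1-t}$.

The level is at most $1/4+O(\Gamma\eta)$. The budgets and the absolute values of the biases total $O(\Gamma\eta)$.

Let $\hat u\in[-1,1]^L$ solve

$$\hat u_t=\operatorname{clip}\Big(\ell_t+\sum_{s>\max\{t,2\}}\gamma_{st}\eta^{2(s-t)}\hat u_s\Big),$$

where $\ell_t=u_t$ for $t\le2$ and $\ell_t=\gamma_{t0}+\sum_{1\le s<t}\gamma_{ts}\hat u_s$ otherwise. A solution exists by Brouwer's theorem. The sum in the display is at most $\Gamma\eta^2$ in absolute value, so induction gives $|\hat u_t-u_t|\le(2\Gamma)^t\eta^2$.

Consider the candidate response with $\xi=16\eta u_j$ for driver $j$, $\xi=\pm\eta^t\hat u_t$ for $t^\pm$, and $\xi=-\lambda'\hat u_{L-2+j}$ for output $j$. The third driver responds optimally. The two members of an input pair have opposite effects on their driver. Substitution in (15) shows that the candidate satisfies every equation, except that it omits the effect of each output on her neighbor. The resulting residual in (10) is at most $4\eta\lambda'$ in $\ell_1$. The contraction factor is at most $2/3$, so the true response is within $12\eta\lambda'$ of the candidate.

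Let $R''$ be the total spending when every user splits her budget equally between her two channels. In the candidate, the deviations from this split cancel within each pair. The drivers contribute $-16\eta\sum_{|S|=2}P_Sz=-24\eta z$. The outputs contribute $\lambda'\sum_{j=1}^2\hat u_{L-2+j}(e_j-e_3)$, whereas $f=\sum_{j=1}^2f_j(e_j-e_3)$.

With $\kappa':=24\eta$, the total error is therefore at most $\lambda'\big(\delta/2+2(2\Gamma)^L\eta^2+12\eta\big)$. All the stated bounds hold when $\varepsilon_0$ is small. For a linear circuit, every number used has polynomial bit length. ∎
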